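# The Revert Test of Regrettable Delta-Bar-Delta Is Biased and Can Undo a Whole Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

The delta-bar-delta algorithm (DBD) adapts a learning rate by adding to it a multiple of the inner product of consecutive gradients. Its regrettable variant (RDBD), due to Song and Yang, reverts an update when the next inner product has the opposite sign. The test is meant to remove updates caused by mini-batch noise. We ask whether the test is itself unbiased.

We show that it is not, and that for large batches the bias has a universal sign. At a stationary point, with continuous noise and batch size $B$, the learning rate has drift $-Q/B^2+o(B^{-2})$. The constant $Q$ is an explicit sum of squares, and it is positive for generic noise in every dimension $d\ge2$. In a natural scaling limit, RDBD then descends toward a minimizer, turns around, and retraces its path to the initial weights.

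We also determine all unbiased revert rules: they are exactly those satisfying a detailed balance equation. The one that reverts the most is a Metropolis rule. It has average squared gradient $O(T^{-1/2})$ on nonconvex losses, with parameters for which RDBD has constant error on a convex problem with three data points.

## 1 Introduction

The learning rate largely decides whether stochastic gradient descent succeeds, and one of the oldest ways to choose it is to learn it during training [Jac88, Sut92]. Let $g_t$ be the stochastic gradient at step $t$. The additive form of DBD, also called hypergradient descent [BCM+18], sets

$$\alpha_t=\alpha_{t-1}+\eta h_t,\qquad h_t:=\langle g_t,g_{t-1}\rangle .$$

With mini-batches, $h_t$ is noisy. Song and Yang [SY23] therefore make each update provisional. If $h_th_{t+1}<0$, their algorithm RDBD declares the update $\eta h_t$ biased and removes its effect on both the learning rate and the weights.

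Their mini-batch convergence theorem takes $\eta T\sigma^2=\gamma\alpha_0$, where $T$ is the horizon, $\sigma$ bounds the gradients and $\gamma<1$. This keeps $\alpha_t$ within $(1\pm\gamma)\alpha_0$ whichever updates are reverted, so the theorem cannot distinguish RDBD from DBD. We study what the test does when the learning rate is free to move:

> *Is the revert test itself unbiased? If it is not, what does it do to training, and which tests are unbiased?*

The bias is easy to miss. It vanishes for continuous noise that is symmetric or one-dimensional, so the usual toy models do not show it.

### 1.1 Contributions and Results

Our contributions are the following.

- We compute the large-batch bias of the test and prove that its leading term is never positive, whatever the noise covariance.
- We determine its effect on the actual iterates, including the rollback of the weights.
- We characterize the unbiased revert rules and prove convergence for the largest one.

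Let $\Phi(x)$ be the mean retained update to the learning rate, divided by $\eta$, when the weights are held at $x$. For DBD, $\Phi(x)=\|\nabla f(x)\|^2$.

**Theorem 1.1 (Main result, informal version of Theorems 4.3–4.5, 4.7 and 4.8).** *Let $x^*$ be a stationary point of the loss $f$.*

- ***Negative bias.** For RDBD with continuous noise, $\Phi(x^*)=-Q/B^2+o(B^{-2})$ with $Q\ge0$. For a given covariance, $Q=0$ only on a $d$-dimensional subspace of the $\binom{d+2}{3}$-dimensional space of third moments.*
- ***Return to initialization.** Suppose gradient flow leads to $x^*$ and $\Phi(x^*)<0$. As $\eta\to0$ with $\alpha_0\propto\sqrt\eta$, RDBD follows the flow for $\Theta(\eta^{-1/2})$ steps and then follows it backward to the start.*
- ***No tuning helps.** If $\Phi(x^*)\ne0$, then for every $\alpha_0$ and every $\eta=\Omega(1/T)$, a constant expected fraction of the iterates lies a constant distance from $x^*$.*
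- ***Unbiased rules.** Reverting a fraction $\rho(h_t,h_{t+1})$ of a contradicted update is unbiased for all noise laws if and only if $|u|\rho(u,v)=|v|\rho(v,u)$. The choice $\rho=\min\{1,|v|/|u|\}$ converges at rate $O(T^{-1/2})$ with $\eta=\Theta(1/T)$.*

## 2 Related Work

**Learning Rate Adaptation Methods.** The closest work is [SY23], which introduced the revert test. We know of no earlier analysis of its bias. Chu, Gao, Ye and Udell [CGYU25] analyze normalized hypergradient descent with exact gradients. Zhang, Gao, Ye and Udell [ZGYU26] extend that framework to convex stochastic problems, under a relative noise condition or with variance reduction. They also show that feedback evaluated on the training batch can fail. The bias studied here arises even though all batches are independent.

Zhuang, Cutkosky and Orabona [ZCO19] obtain the nonconvex rate $\widetilde O(T^{-1/2})$ using two gradients per step and a projected learning rate. The order of our rate is therefore standard. The point of Theorem 4.8 is that an unprojected revert rule attains it where RDBD provably does not.

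**Sign-based Rules.** Adapting step sizes from signs of gradient products goes back to Kesten [Kes58]; see also [PC04]. Rprop [RB93] undoes a weight step after a sign change. Skewed noise is known to defeat signSGD, already in one dimension and in either direction [KRSJ19]. The bias at a stationary point found here needs two dimensions and has a definite sign for large batches.

**Tools from Probability and Control.** We use Edgeworth expansions [BR76] and the ODE method [KY03]. The polarization step in Theorem 4.7 is in the spirit of Hoeffding's work on unbiased estimators of zero [Hoe77]. Detailed balance and the maximality of the Metropolis ratio are classical in Markov chain sampling [Pes73]. Adding a squared gain to a Lyapunov function, as in Theorem 4.8, is a standard device in adaptive control.

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1\{\cdot\}$ for an indicator. A law is *centered* if its mean is zero. The initial weights are $x_1$. We set $f^*:=\inf f$ and $\Delta:=f(x_1)-f^*$, and assume $\Delta<\infty$.

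### 3.2 Problem Setup

We minimize a possibly nonconvex $f:\mathbb R^d\to\mathbb R$. The batches $\xi_1,\xi_2,\dots$ are i.i.d., and $G(x,\xi)$ is the batch gradient. Our results on iterates assume the following for all $x,y,\xi$.

- **Unbiased gradient.** $\mathbb E[G(x,\xi)]=\nabla f(x)$.
- **Bounded gradient.** $\|G(x,\xi)\|\le\sigma$.
- **Lipschitz gradient.** $\|G(x,\xi)-G(y,\xi)\|\le L\|x-y\|$.

These are the hypotheses of the convergence theorem of [SY23], except that we require smoothness for each batch. Their descent lemma also assumes $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|^2$. We do not, because that condition rules out noise at stationary points.

## 4 The Bias of Revert Rules

Section 4.1 defines revert rules and their drift. Section 4.2 computes the bias of RDBD, and Section 4.3 gives its consequences. Section 4.4 characterizes the unbiased rules, and Section 4.5 states the convergence guarantee.

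### 4.1 Definitions and Algorithm

**Definition 4.1.** A *revert rule* is a measurable map $\rho:\mathbb R^2\to[0,1]$ with $\rho(u,v)=0$ whenever $uv\ge0$. Its *retained update* is $K(u,v):=(1-\rho(u,v))u$. We use three rules, specified by their values on $\{uv<0\}$:

- **DBD:** $\rho=0$.
- **RDBD:** $\rho=1$.
- **Metropolis:** $\rho=\min\{1,|v|/|u|\}$.

> **Algorithm 1 (Delta-bar-delta with revert rule $\rho$).**
> Input $x_1$, $\alpha_0$ and $\eta>0$. Set $g_0=0$ and $h_0=0$. For $t=1,2,\dots$:
> 1. $g_t\leftarrow G(x_t,\xi_t)$ and $h_t\leftarrow\langle g_t,g_{t-1}\rangle$
> 2. $r_t\leftarrow\rho(h_{t-1},h_t)\,h_{t-1}$
> 3. $\alpha_t\leftarrow\alpha_{t-1}-\eta r_t+\eta h_t$
> 4. $x_{t+1}\leftarrow x_t+\eta r_tg_{t-1}-\alpha_tg_t$

With the RDBD rule this is Algorithm 1 of [SY23], with each gradient taken at the latest available weights and the index of $x$ shifted by one. As in that algorithm, the learning rate is not clipped.

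**Definition 4.2.** Let $X,Y,Z$ be independent with law $\mu$. The *drift* of a rule is

$$\Phi(\mu):=\mathbb E[K(\langle X,Y\rangle,\langle Y,Z\rangle)].$$

The law $\mu$ is *tie-free* if $\Pr[\langle X,Y\rangle=0]=0$. When $\mu$ is the law of $G(x,\xi)$, we write $\Phi(x)$ and call $x$ tie-free if $\mu$ is.

Every law with a density is tie-free. For RDBD we have $K(u,v)=\frac12u+\frac12|u|\operatorname{sign}v$ when $v\ne0$. Hence a tie-free law with mean $m$ satisfies

$$\Phi(\mu)=\tfrac12\|m\|^2+\tfrac12\,\mathbb E\big[\,|\langle X,Y\rangle|\operatorname{sign}\langle Y,Z\rangle\big].\tag{1}$$

### 4.2 Negative Bias

Let $\zeta$ be the gradient of a single example at a stationary point, so that $\mathbb E[\zeta]=0$. Define

$$q(y):=\mathbb E[\langle y,\zeta\rangle^2],\qquad c(y):=\mathbb E[\langle y,\zeta\rangle^3].$$

When the covariance is nonsingular, choose orthonormal coordinates in which $q(y)=\sum_j\lambda_jy_j^2$. There are unique coefficients such that

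$$c(y)=\sum_{i<j<k}A_{ijk}\,y_iy_jy_k+\sum_iy_i\sum_jA_{ij}\lambda_jy_j^2.$$

For $W\sim\mathcal N(0,I_d)$, put

$$D:=\sum_j\lambda_j^2W_j^2,\qquad w_j:=\frac{\lambda_j^2W_j^2}{D},\qquad\bar A_i:=\sum_jw_jA_{ij}.$$

**Theorem 4.3 (Negative bias).** *Let $\zeta$ be centered with $\mathbb E\|\zeta\|^4<\infty$. Suppose that the sum of some number of independent copies of $\zeta$ has a density. Let $\mu_B$ be the law of the mean of $B$ independent copies.*

- ***Part 1.** For RDBD, $\Phi(\mu_B)=-Q/B^2+o(B^{-2})$ as $B\to\infty$, where*
$$Q=\frac1{36\pi}\,\mathbb E\Big[\sum_{i<j<k}A_{ijk}^2\frac{W_i^2W_j^2W_k^2}{D}+2\sum_{i,j}W_i^2\,w_j\,(A_{ij}-\bar A_i)^2\Big]\ \ge0.$$
- ***Part 2.** $Q=0$ if and only if $c(y)=\langle v,y\rangle\,q(y)$ for some $v\in\mathbb R^d$.*

For example, if $d\ge2$ and the coordinates of $\zeta$ are independent, then one coordinate with a nonzero third moment of either sign gives $Q>0$.

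As intuition for the sign, note that $\mathbb E[\langle X,Y\rangle^3]=\|\mathbb E[X^{\otimes3}]\|_F^2\ge0$. Positive updates thus tend to be rarer and larger than negative ones, and asking for two equal signs in a row penalizes the rarer sign. This intuition can fail for small batches (Section 5.2). The proof is in Appendix B.

### 4.3 Consequences for Training

Near a stationary point the signal $\|\nabla f\|^2$ disappears while the bias remains. A negative bias therefore pushes the learning rate through zero, and descent becomes ascent. Let $\Gamma$ be the gradient flow, given by $\Gamma'(\tau)=-\nabla f(\Gamma(\tau))$ and $\Gamma(0)=x_1$.

**Theorem 4.4 (Return to initialization).** *Consider RDBD. Suppose that $\Gamma(\tau)$ converges to a tie-free point $x^*$ with $\Phi(x^*)<0$, and that $\Gamma(\tau)$ is tie-free for all but finitely many $\tau\ge0$.*

*For almost every $a>0$, and for every sufficiently large $a$, there are $S>0$ and $\tau_a\ge a^2/(2\sigma^2)$ with the following property. Take $\alpha_0=a\sqrt\eta$ and $n=\lfloor S/\sqrt\eta\rfloor$, and use the same batches for all $\eta$. Almost surely, as $\eta\to0$:*

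- ***Part 1 (Descent).** $x_n\to\Gamma(\tau_a)$.*
- ***Part 2 (Retracing).** $\max_{0\le j<n}\|x_{n+j}-x_{n-j}\|\to0$.*
- ***Part 3 (Return).** $x_{2n}\to x_1$ and $\alpha_{2n}/\alpha_0\to-1$.*

For large $a$, the point $\Gamma(\tau_a)$ is arbitrarily close to $x^*$. The run looks converged before it loses all of its progress. The next result needs no scaling limit and allows either sign of the bias.

**Theorem 4.5 (No tuning helps).** *Consider RDBD. Let $x^*$ be tie-free with $\Phi(x^*)\ne0$, and let $\theta>0$. There are $R,\kappa>0$ such that for all $T\ge8$, $\eta\ge\theta/T$, $\alpha_0\in\mathbb R$ and $x_1\in\mathbb R^d$,*

$$\frac1T\sum_{t=1}^T\Pr[\|x_t-x^*\|>R]\ge\kappa.$$

*If $f$ is convex and $x^*$ is its unique minimizer, then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2$ is bounded below by a positive constant independent of $T,\eta,\alpha_0,x_1$.*

Both theorems are proved in Appendix C. Together with Theorem 4.3, they show that larger batches do not remove the problem.

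**Corollary 4.6.** *Let $G$ be the mean of $B$ i.i.d. single-example gradients satisfying Section 3.2. Suppose that $\Gamma(\tau)\to x^*$ and that the single-example gradient has a density along $\Gamma$ and at $x^*$. If $q$ does not divide $c$ at $x^*$, then the conclusions of Theorems 4.4 and 4.5 hold for every sufficiently large $B$.*

*Proof.* The limit $x^*$ is stationary, and all the laws involved are tie-free. Theorem 4.3 gives $\Phi(x^*)<0$ for large $B$. ∎

### 4.4 Characterization of Unbiased Rules

Call a rule *balanced* if $|u|\rho(u,v)=|v|\rho(v,u)$ for all $u,v$.

**Theorem 4.7 (Unbiased rules).** *Let $\rho$ be a revert rule.*

- ***Part 1.** If $\rho$ is balanced, then $\Phi(\mu)=\|m\|^2$ for every law $\mu$ with finite mean $m$, in every dimension.*
- ***Part 2.** If $\Phi(\mu)=0$ for every centered, finitely supported law on $\mathbb R^2$, then $\rho$ is balanced.*
- ***Part 3.** The Metropolis rule is the pointwise largest balanced rule.*
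- ***Part 4.** Let $\rho$ be balanced and let $g_1,\dots,g_n$ be bounded and i.i.d. Let $\alpha_n^{\rm DBD}$ be the learning rate that DBD computes from the same gradients. Then*
$$\operatorname{Var}[\alpha_n]=\operatorname{Var}[\alpha_n^{\rm DBD}]+\mathbb E[(\alpha_n-\alpha_n^{\rm DBD})^2].$$

The repair changes one line of RDBD: on a sign change, undo only $\eta\min\{|h_{t-1}|,|h_t|\}$ of the previous update. Part 4 limits what any repair can achieve. On i.i.d. gradients, a revert rule is either biased for some noise law or leaves the learning rate at least as noisy as plain DBD does. The proof is in Appendix D.1.

### 4.5 Minimizing Guarantee

**Theorem 4.8 (Convergence of the Metropolis rule).** *Let $\gamma>0$ and $a\ge0$. Run Algorithm 1 with the Metropolis rule, $\eta=\gamma/(L\sigma^2T)$ and $\alpha_0=a\sqrt\eta$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C_\gamma\,\sigma\sqrt{\frac{L\Delta+La^2+\sigma^2}{T}},$$

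*where $C_\gamma$ depends only on $\gamma$.*

This $\eta$ is larger by a factor of order $\sqrt T$ than in the mini-batch theorem of [SY23]. The theorem also allows $\alpha_0=0$, in which case all progress comes from the adaptation. The same parameters fall under the lower bound of Theorem 4.5 for RDBD. The proof is in Appendix D.2.

## 5 Examples

We report no numerical experiments. The following examples can be checked by hand.

### 5.1 Three Data Points

Let $z_1,z_2,z_3\in\mathbb R^2$ be unit vectors with sum zero, and fix $\sigma>1+\|x_1\|$. Let $G(x,i)$ be the projection of $x-z_i$ onto the centered ball of radius $\sigma$, with $i$ uniform. This is the gradient of a convex Huber loss with $L=1$. For $\|x\|\le\sigma-1$ we have $\nabla f(x)=x$, so the unique minimizer is $0$.

At $x=0$, RDBD retains $1$ with probability $1/9$, retains $-1/2$ with probability $4/9$, and otherwise retains nothing. Hence $\Phi(0)=-1/9$.

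Along $\Gamma(\tau)=e^{-\tau}x_1$, each $\langle\Gamma-z_i,\Gamma-z_j\rangle$ is a polynomial in $e^{-\tau}$ with nonzero constant term. Ties thus occur at finitely many $\tau$, and Theorem 4.4 applies. With the parameters of Theorem 4.8, the average squared gradient is $\Omega(1)$ for RDBD and $O(T^{-1/2})$ for the Metropolis rule.

### 5.2 Positive Bias for a Small Batch

Let $\mu$ be uniform on $(2,\pm1)$ and $(-2,\pm6)$. For $Y=(2,\pm1)$, the four inner products are $5,3,2,-10$, with mean absolute value $5$ and mean sign $1/2$. For $Y=(-2,\pm6)$, they are $2,-10,40,-32$, with mean sign $0$. Eq. (1) gives $\Phi(\mu)=5/8$. So the sign in Theorem 4.3 does not come from an inequality valid for all centered laws.

## 6 Conclusion

The revert test of RDBD introduces a bias that plain DBD does not have. For generic continuous noise and large batches the bias is negative, and it can reverse an entire run. Detailed balance is exactly the condition that removes it.

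Our results concern one block of weights, a constant $\eta$ and an unclipped learning rate. Clipping the rate at zero would block the mechanism of Theorem 4.4, although the test would remain biased. Theorem 4.3 is asymptotic in $B$ for a fixed noise law. Theorem 4.5 concerns a uniformly chosen iterate, and it does not exclude occasional visits close to $x^*$.

# Appendix

**Roadmap.** Appendix A gives two elementary lemmas. Appendix B computes the bias. Appendix C proves its consequences for RDBD. Appendix D treats balanced rules.

## A Preliminary

Define

$$k_t(y_0,y_1,y_2):=K\big(\langle G(y_0,\xi_t),G(y_1,\xi_{t+1})\rangle,\ \langle G(y_1,\xi_{t+1}),G(y_2,\xi_{t+2})\rangle\big).$$

We abbreviate $k_t:=k_t(x_t,x_{t+1},x_{t+2})$ and $k_t(x):=k_t(x,x,x)$. All of these are at most $\sigma^2$ in absolute value, and $\mathbb E[k_t(x)]=\Phi(x)$. Let $\beta_t:=\alpha_t-\eta r_{t+1}$ be the learning rate of step $t$ after its amendment.

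**Lemma A.1.** *For every revert rule and all $t\ge1$ and $j\ge0$:*

- ***Part 1.** $\beta_1=\alpha_0$ and $\beta_{t+1}=\beta_t+\eta k_t$.*
- ***Part 2.** Both $|\alpha_{t+j}-\alpha_{t-1}|$ and $|\beta_{t+j}-\alpha_{t-1}|$ are at most $(j+2)\eta\sigma^2$.*
- ***Part 3.** $\|x_{t+1}-x_t+\alpha_{t-1}g_t\|\le3\eta\sigma^3$.*

*Proof.* We have $h_1=r_1=r_2=0$ and $\beta_{t+1}-\beta_t=\eta(h_{t+1}-r_{t+2})=\eta k_t$, which gives Part 1. Next,

$$\beta_{t+j}-\alpha_{t-1}=\eta\Big(-r_t+\sum_{i=t}^{t+j}(h_i-r_{i+1})\Big),$$

and each of the $j+2$ terms is at most $\sigma^2$ in absolute value. For $\alpha_{t+j}$, the last term is replaced by $h_{t+j}$. This gives Part 2. Part 3 follows from line 4 of Algorithm 1 and Part 2 with $j=0$. ∎

**Lemma A.2.** *Let $y_0,y_1,y_2$ be within distance $R$ of $x$. The following hold for every realization of the batches.*

- ***Part 1.** For RDBD, $|k_t(y_0,y_1,y_2)-k_t(x)|\le e_t(x,R)$, where*
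$$e_t(x,R):=2\sigma LR+\sigma^2\,\mathbf 1\{|\langle G(x,\xi_{t+1}),G(x,\xi_{t+2})\rangle|\le2\sigma LR\}.$$
- ***Part 2.** For the Metropolis rule, $|k_t(y_0,y_1,y_2)-k_t(x)|\le4\sigma LR$.*

*Proof.* Each argument of $K$ changes by at most $2\sigma LR$. For RDBD, $K(u,v)$ is $1$-Lipschitz in $u$ and depends on $v$ only through its sign. That sign can change only when the indicator equals one.

For the Metropolis rule, $K(u,v)=u$ if $uv\ge0$, and $K(u,v)=\operatorname{sign}(u)\max\{|u|-|v|,0\}$ otherwise. This function is $1$-Lipschitz in each argument. ∎

Put $\omega(x,R):=\mathbb E[e_t(x,R)]$. If $x$ is tie-free, then $\omega(x,R)\to0$ as $R\to0$. For RDBD and $\|y-x\|\le R$, Lemma A.2 and the triangle inequality give

$$|\Phi(y)-\Phi(x)|\le\omega(x,R),\qquad\omega(y,2R)\le\omega(x,3R).\tag{2}$$

In particular, $\Phi$ is continuous at tie-free points.

## B Negative Bias

### B.1 Edgeworth Expansion

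The density hypothesis of Theorem 4.3 makes the covariance $\Sigma$ of $\zeta$ nonsingular. Let $\phi$ be the density of $\mathcal N(0,\Sigma)$, and let $P_B$ be the law of $B^{-1/2}(\zeta_1+\dots+\zeta_B)$.

**Lemma B.1 ([BR76, Theorem 19.5], with $s=4$).** *Under the hypotheses of Theorem 4.3,*

$$\int(1+\|y\|^4)\,\big|P_B-(1+B^{-1/2}p_1+B^{-1}p_2)\phi\big|(\mathrm dy)=o(1/B).$$

*Here $p_1$ is the odd polynomial defined by $p_1\phi=-\frac16c(\partial)\phi$, and $p_2$ is an even polynomial independent of $B$.*

### B.2 Proof of Theorem 4.3

**Reduction to a Gaussian integral.** Let $F(x,y,z):=|\langle x,y\rangle|\operatorname{sign}\langle y,z\rangle$. For large $B$, the law $\mu_B$ has a density, and

$$\Phi(\mu_B)=\frac1{2B}\int F\,\mathrm dP_B^{\otimes3}=\frac1{2B^2}\int F\,p_1(y)p_1(z)\,\phi(x)\phi(y)\phi(z)\,\mathrm dx\,\mathrm dy\,\mathrm dz+o(B^{-2}).$$

The first step follows from Eq. (1) and scaling. For the second, we apply Lemma B.1 to one factor at a time, using $|F|\le\|x\|\|y\|$. Since $F$ is even in $x$ and odd in each of $y$ and $z$, no other term of order at least $1/B$ survives in the integral.

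Fix $y\ne0$. Then $\int|\langle x,y\rangle|\phi(x)\,\mathrm dx=\sqrt{2q(y)/\pi}$.

The Fourier transform of $p_1\phi$ at $v$ is $\frac16\mathrm i^3c(v)e^{-q(v)/2}$. So the image of $p_1\phi$ under $z\mapsto\langle y,z\rangle/\sqrt{q(y)}$ has density $\frac{c(y)}{6q(y)^{3/2}}(s^3-3s)$ with respect to the standard normal law. Since $\mathbb E|W_1|^3-3\mathbb E|W_1|=-\sqrt{2/\pi}$, we obtain

$$\int\operatorname{sign}\langle y,z\rangle\,p_1(z)\phi(z)\,\mathrm dz=-\sqrt{\frac2\pi}\,\frac{c(y)}{6q(y)^{3/2}}.$$

Hence $\Phi(\mu_B)=-Q/B^2+o(B^{-2})$, where

$$36\pi Q=\mathbb E\Big[6p_1(Y)\,\frac{c(Y)}{q(Y)}\Big],\qquad Y\sim\mathcal N(0,\Sigma).\tag{3}$$

**Proof of Part 1.** Write $Y_j=\sqrt{\lambda_j}W_j$, so that $q(Y)=D$. Let $n_{ij}=3$ if $i=j$, and $n_{ij}=1$ otherwise. Differentiating $\phi$ gives

$$6p_1(Y)=\sum_{i<j<k}\frac{A_{ijk}W_iW_jW_k}{\sqrt{\lambda_i\lambda_j\lambda_k}}+\sum_i\frac{W_i}{\sqrt{\lambda_i}}\sum_jA_{ij}(W_j^2-n_{ij}),$$

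and direct substitution gives

$$\frac{c(Y)}{q(Y)}=\sum_{i<j<k}A_{ijk}\sqrt{\lambda_i\lambda_j\lambda_k}\,\frac{W_iW_jW_k}{D}+\sum_i\sqrt{\lambda_i}\,W_i\bar A_i .$$

In both displays, the term indexed by $\{i,j,k\}$ or $\{i\}$ is odd in exactly those coordinates and even in the others. Terms with different index sets are therefore orthogonal, and Eq. (3) becomes

$$36\pi Q=\sum_{i<j<k}A_{ijk}^2\,\mathbb E\Big[\frac{W_i^2W_j^2W_k^2}D\Big]+\sum_{i,j}A_{ij}\,\mathbb E[W_i^2(W_j^2-n_{ij})\bar A_i].$$

Both $\bar A_i$ and $W_j\partial_j\bar A_i=2w_j(A_{ij}-\bar A_i)$ are bounded. We have

$$\mathbb E[W_j^2W_i^2\bar A_i]=\mathbb E[\partial_j(W_jW_i^2\bar A_i)]=n_{ij}\,\mathbb E[W_i^2\bar A_i]+2\,\mathbb E[W_i^2w_j(A_{ij}-\bar A_i)],$$

where the first step is Gaussian integration by parts in $W_j$ and the second is the product rule. Finally, $\sum_jw_j(A_{ij}-\bar A_i)=0$ implies

$$\sum_jw_jA_{ij}(A_{ij}-\bar A_i)=\sum_jw_j(A_{ij}-\bar A_i)^2.$$

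Combining the last three displays gives the stated formula.

**Proof of Part 2.** Almost surely all $W_j^2$ and $w_j$ are positive. So $Q=0$ exactly when every $A_{ijk}$ vanishes and $A_{ij}=v_i$ does not depend on $j$. This says that $c(y)=\langle v,y\rangle q(y)$. ∎

## C Dynamics of RDBD

### C.1 Scaling Limit

Let $\delta:=\sqrt\eta$ and $\alpha_0=a\delta$. Let $X_\delta$ and $V_\delta$ be the piecewise linear paths that take the values $x_t$ and $\beta_t/\delta$ at time $(t-1)\delta$.

**Lemma C.1.** *Almost surely, every sequence $\delta\to0$ has a subsequence along which $(X_\delta,V_\delta)$ converges uniformly on bounded intervals. Every such limit $(X,V)$ satisfies:*

- ***Part 1.** $V(0)=a$, and $V'(s)=\Phi(X(s))$ whenever $X(s)$ is tie-free.*
- ***Part 2.** $X(s)=\Gamma(\tau(s))$, where $\tau(s):=\int_0^sV$.*

*Proof.* By Lemma A.1, on the $t$-th piece $V_\delta$ has slope $k_t$, and $X_\delta$ has slope within $5\delta\sigma^3$ of $-(\beta_t/\delta)g_t$. So $V_\delta$ is $\sigma^2$-Lipschitz, and $X_\delta$ is uniformly Lipschitz on bounded intervals. The Arzelà–Ascoli theorem gives the subsequences.

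For $y\in\mathbb Q^d$ and rational $R>0$, consider the sequences $G(y,\xi_t)$, $k_t(y)$ and $e_t(y,R)$. Each splits into three bounded i.i.d. subsequences according to $t$ modulo $3$. Almost surely, all of them obey the strong law of large numbers, and we work on this event. Their averages over any window $s/\delta<t\le s'/\delta$ then also converge to their means.

**Proof of Part 1.** Fix $s$, put $x:=X(s)$, and choose rational $R$ and $y$ with $\|y-x\|\le R$. Take $s'$ close to $s$ and then $\delta$ small. All iterates with times between $s$ and $s'$, and the next two, lie within $2R$ of $y$. Summing Lemma A.2 over the window and passing to the limit gives

$$\Big|\frac{V(s')-V(s)}{s'-s}-\Phi(y)\Big|\le\omega(y,2R).$$

By Eq. (2), the difference quotient is within $\omega(x,R)+\omega(x,3R)$ of $\Phi(x)$. If $x$ is tie-free, this bound tends to zero with $R$.

**Proof of Part 2.** On the same window, $\|g_t-G(y,\xi_t)\|\le2LR$. Hence

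$$\Big\|\frac{X(s')-X(s)}{s'-s}+V(s)\nabla f(y)\Big\|\le2LR|V(s)|+\sigma^3|s'-s|.$$

Letting $s'\to s$ and then $R\to0$ gives $X'=-V\nabla f(X)$. The path $\Gamma\circ\tau$ solves the same equation from the same initial point. Since $\nabla f$ is Lipschitz, the two coincide. ∎

### C.2 Proof of Theorem 4.4

**The turning point.** For $\tau\ge0$ define

$$U(\tau):=a^2+2\int_0^\tau\Phi(\Gamma(u))\,\mathrm du.$$

Let $N$ be the finite set of $\tau\ge0$ for which $\Gamma(\tau)$ is not tie-free. By Eq. (2), $U$ is $C^1$ outside $N$ and $U'(\tau)\to2\Phi(x^*)<0$. So $U$ has a first zero $\tau_a$. Since $|\Phi|\le\sigma^2$, we have $\tau_a\ge a^2/(2\sigma^2)$.

Call $a$ *regular* if $\tau_a\notin N$ and $U'(\tau_a)<0$. Every large $a$ is regular, because $\tau_a\to\infty$. The function $U-a^2$ does not depend on $a$. If $a$ is not regular, then $-a^2$ is a critical value of this function or one of its values on $N$. By Sard's theorem, almost every $a$ is regular.

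Fix a regular $a$ and set $S:=\int_0^{\tau_a}U^{-1/2}$. This is finite because $\tau_a$ is a simple zero of $U$.

**Conservation of energy.** Let $(X,V)$ be a limit from Lemma C.1. On an interval where $V\ne0$ and $\tau\ge0$, the function $\tau$ is strictly monotone, so it meets $N$ finitely often. At all other times in the interval,

$$(V^2-U(\tau))'=2V\Phi(X)-2\Phi(\Gamma(\tau))V=0.$$

Thus $V^2-U(\tau)$ is constant on each such interval.

**The descent.** Initially $V=a=\sqrt{U(0)}$. Until $V$ first vanishes, we have $\tau'=\sqrt{U(\tau)}$ and $\tau<\tau_a$, so that $s=\int_0^{\tau(s)}U^{-1/2}<S$. Hence $V$ does vanish. At its first zero $U(\tau)=0$, which forces $\tau=\tau_a$ and $s=S$.

**The ascent.** Since $V'(S)=U'(\tau_a)/2<0$, there is a maximal nonempty interval $(S,s_2)$ on which $V<0$ and $\tau>0$. On it $\tau'=-\sqrt{U(\tau)}$, so

$$s-S=\int_{\tau(s)}^{\tau_a}U^{-1/2}\le S.$$

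Therefore $s_2$ is finite. As $U>0$ on $[0,\tau_a)$, we have $V(s_2)\ne0$. It follows that $\tau(s_2)=0$, $s_2=2S$ and $V(2S)=-a$.

These formulas determine $(X,V)$ on $[0,2S]$, so the whole family converges uniformly there. They also give $X(S)=\Gamma(\tau_a)$ and $X(S+s)=X(S-s)$ for $0\le s\le S$. All three parts follow, using $|\alpha_t-\beta_t|\le\eta\sigma^2$ for the last claim. ∎

### C.3 Proof of Theorem 4.5

Let $b:=|\Phi(x^*)|$, and choose $z\ne0$ in the support of $G(x^*,\xi)$. Call a batch *aligned* if $\|G(x^*,\xi)-z\|\le\|z\|/8$. This event has probability $p>0$.

Put $C_0:=4/\|z\|+224\sigma^2/\|z\|^3$, and choose $R>0$ so small that

$$LR\le\|z\|/8,\qquad\omega(x^*,R)\le b/2,\qquad2C_0R/\theta\le b/8.$$

Call $x_t$ *far* if $\|x_t-x^*\|>R$. Let $J$ be the expected number of far iterates among $x_1,\dots,x_T$.

**Large learning rates produce far iterates.** Suppose that $\xi_t,\dots,\xi_{t+3}$ are aligned and that none of $x_t,\dots,x_{t+4}$ is far. Then $g_t,\dots,g_{t+3}$ are within $\|z\|/4$ of $z$. Hence $h_{t+1},h_{t+2},h_{t+3}\ge\|z\|^2/4$, and so $r_{t+2}=r_{t+3}=0$.

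Steps $t+2$ and $t+3$ are thus plain gradient steps of length at most $2R$, which gives $|\alpha_{t+2}|,|\alpha_{t+3}|\le4R/\|z\|$. Since $\alpha_{t+3}-\alpha_{t+2}=\eta h_{t+3}$, we also get $\eta\le32R/\|z\|^3$. By Lemma A.1,

$$|\alpha_{t-1}|+3\eta\sigma^2\le|\alpha_{t+2}|+7\eta\sigma^2\le C_0R.$$

Let $E_t$ be the event $|\alpha_{t-1}|+3\eta\sigma^2>C_0R$, which is independent of $\xi_t,\dots,\xi_{t+3}$. We have shown that on $E_t$, four aligned batches force a far iterate among $x_t,\dots,x_{t+4}$. Therefore

$$\sum_{t=1}^{T-4}\Pr[E_t]\le5J/p^4.\tag{4}$$

**Small learning rates cannot absorb the bias.** Let $\psi$ be the projection onto $[-C_0R,C_0R]$. The difference $\psi(\beta_{t+1})-\psi(\beta_t)$ always lies between $0$ and $\eta k_t$. Outside $E_t$ it equals $\eta k_t$, by Lemma A.1. Telescoping and using Eq. (4),

$$\Big|\sum_{t=1}^{T-4}\mathbb E[k_t]\Big|\le\frac{2C_0R}\eta+\frac{5\sigma^2J}{p^4}\le\frac{bT}8+\frac{5\sigma^2J}{p^4}.$$

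On the other hand, Lemma A.2 gives

$$|\mathbb E[k_t]-\Phi(x^*)|\le\frac b2+2\sigma^2\sum_{j=0}^2\Pr[x_{t+j}\text{ is far}].$$

So the same sum has absolute value at least $(T-4)b/2-6\sigma^2J$. Since $T\ge8$, the two bounds yield $J/T\ge\kappa:=bp^4/(88\sigma^2)$.

Finally, if $f$ is convex with unique minimizer $x^*$, then every far $x$ satisfies

$$\|\nabla f(x)\|\ge\frac{f(x)-f^*}{\|x-x^*\|}\ge\min_{\|y-x^*\|=R}\frac{f(y)-f^*}R>0,$$

where the first two steps follow from convexity. This proves the last claim. ∎

## D Balanced Rules

### D.1 Proof of Theorem 4.7

Define $H(u,v):=u\rho(u,v)+v\rho(v,u)$. This function is symmetric and vanishes when $uv\ge0$. It vanishes identically exactly when $\rho$ is balanced. Exchanging $X$ and $Z$ in Definition 4.2 shows that

$$\Phi(\mu)=\|m\|^2-\tfrac12\mathbb E[H(\langle X,Y\rangle,\langle Y,Z\rangle)].\tag{5}$$

**Proof of Part 1.** This is Eq. (5) with $H=0$.

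**Proof of Part 2.** For finitely supported measures on $\mathbb R^2$, define the trilinear form

$$\Lambda(\nu,\nu',\nu''):=\int H(\langle x,y\rangle,\langle y,z\rangle)\,\nu(\mathrm dx)\,\nu'(\mathrm dy)\,\nu''(\mathrm dz).$$

Let $\nu_1,\nu_2,\nu_3$ be centered, finitely supported laws, and put $\nu=\sum_it_i\nu_i$. By Eq. (5), the homogeneous cubic $\Lambda(\nu,\nu,\nu)$ vanishes whenever $t$ is a probability vector, so it is the zero polynomial. Its coefficient of $t_1t_2t_3$ is the sum of $\Lambda$ over the six orderings of $\nu_1,\nu_2,\nu_3$. That sum is therefore zero.

Fix $u>0>v$, and let $p_u,p_v>0$ be the weights of the centered law on $\{u,v\}$. Place this law on the first coordinate axis to get $\nu_1$, and on the second to get $\nu_3$. Let $\nu_2$ be uniform on $(1,1)$, $(-1,0)$ and $(0,-1)$.

If $\nu_1$ and $\nu_3$ are adjacent in an ordering, then one inner product is zero and the ordering contributes nothing. In the two remaining orderings $\nu_2$ is in the middle, and for the same reason only its atom $(1,1)$ contributes. The sum is thus $\frac43p_up_vH(u,v)$. Hence $H(u,v)=0$.

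**Proof of Part 3.** On $\{uv<0\}$, the Metropolis rule has $|u|\rho(u,v)=\min\{|u|,|v|\}$, which is symmetric. Any balanced rule satisfies both $\rho\le1$ and $\rho(u,v)=|v|\rho(v,u)/|u|\le|v|/|u|$ there.

**Proof of Part 4.** We have

$$\alpha_n^{\rm DBD}=\alpha_0+\eta\sum_{t=2}^nh_t,\qquad\alpha_n-\alpha_n^{\rm DBD}=-\eta\sum_{t=3}^nh_{t-1}\rho(h_{t-1},h_t).$$

Reversing the order of $g_1,\dots,g_n$ preserves their joint law and reverses $h_2,\dots,h_n$. This fixes the first quantity, and it negates the second because $H=0$. So the second quantity has mean zero and is uncorrelated with the first. ∎

### D.2 Proof of Theorem 4.8

Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. These batches determine $x_t$, $\alpha_{t-1}$ and $\bar\alpha_t:=|\alpha_{t-1}|+4\eta\sigma^2$.

By line 4 of Algorithm 1 and Lemma A.1, both $\|x_{t+1}-x_t\|$ and $\|x_{t+2}-x_{t+1}\|$ are at most $\sigma\bar\alpha_t$. By Theorem 4.7, $\mathbb E_t[k_t(x_t)]=\|\nabla f(x_t)\|^2$. Lemma A.2 with $R=2\sigma\bar\alpha_t$ therefore gives

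$$\big|\mathbb E_t[k_t]-\|\nabla f(x_t)\|^2\big|\le8L\sigma^2\bar\alpha_t.\tag{6}$$

**An energy bound.** We have

$$\mathbb E_t[f(x_{t+1})]\le f(x_t)-\alpha_{t-1}\|\nabla f(x_t)\|^2+3\eta\sigma^4+\tfrac12L\sigma^2\bar\alpha_t^2,$$

$$\frac{\beta_{t+1}^2-\beta_t^2}{2\eta}=\beta_tk_t+\frac\eta2k_t^2\le\alpha_{t-1}k_t+3\eta\sigma^4,$$

where the first line follows from smoothness and Part 3 of Lemma A.1, and the second from Parts 1 and 2 of that lemma. Define

$$M_t:=\mathbb E\Big[f(x_t)-f^*+\frac{\beta_t^2}{2\eta}\Big]+18\eta\sigma^4.$$

Since $\bar\alpha_t\le|\beta_t|+6\eta\sigma^2$, we have $\mathbb E[\bar\alpha_t^2]\le4\eta M_t$. Adding the two lines above, the terms containing $\alpha_{t-1}$ cancel up to the error in Eq. (6). Hence

$$M_{t+1}\le M_t+9L\sigma^2\,\mathbb E[\bar\alpha_t^2]+6\eta\sigma^4\le\Big(1+\frac{36\gamma}T\Big)M_t+6\eta\sigma^4.$$

Starting from $M_1=\Delta+a^2/2+18\eta\sigma^4$, we obtain for all $t\le T+1$

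$$M_t\le M:=e^{36\gamma}\Big(\Delta+\frac{a^2}2+\frac{24\gamma\sigma^2}L\Big).$$

**The gradient bound.** We conclude that

$$\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{\mathbb E[\beta_{T+1}]-\alpha_0}\eta+8L\sigma^2\sum_{t=1}^T\mathbb E[\bar\alpha_t]\le(\sqrt2+16\gamma)\sqrt{\frac M\eta},$$

where the first step sums Eq. (6) using Part 1 of Lemma A.1, and the second uses $\alpha_0\ge0$, $\mathbb E[\beta_{T+1}]\le\sqrt{2\eta M}$ and $\mathbb E[\bar\alpha_t]\le2\sqrt{\eta M}$. Since $\sqrt{M/\eta}=\sigma\sqrt{LMT/\gamma}$, dividing by $T$ completes the proof. ∎
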